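\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\K}{\tilde{\mathbf{K}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bPhi}{\mathbf{\Phi}}

\begin{document}

\title{A Short Proof of the Stabilizability Theorem for Wireless Scheduling in Distributed Networked Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a wireless networked control system (WNCS) whose linear plants have smart sensors and buffered deadbeat control, and whose uplinks and downlinks share frequency channels with i.i.d.\ packet dropouts and acknowledgments. Pang, Huang, Quevedo, Vucetic, Li and Liu gave a condition under which a stationary and deterministic scheduler achieves mean-square stability, and showed it to be necessary when the dropout probabilities depend only on the frequency. We give a short, self-contained proof of both statements. For sufficiency, we view the actuator's buffer as a second remote estimator, which reduces the problem to a union bound on the number of lost packets in a time window. Necessity follows from one scalar inequality. For schedulers that act on acknowledgments only, the method also gives a necessary and sufficient condition when the dropout probabilities differ from link to link.
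\end{abstract}

\section{Introduction}
Industrial automation increasingly closes its feedback loops over wireless links. In a wireless networked control system (WNCS), many sensors and actuators compete for a few unreliable frequency channels, and a scheduler decides which of them may transmit. Before a scheduler is optimized, one needs to know whether any scheduler can keep all the plants stable.

This question has mostly been studied for remote estimation, where only the sensors transmit. Wu et al.~\cite{Wu} obtained a sufficient condition by dividing the unstable processes into groups, one per channel. Leong et al.~\cite{Leong}, building on Mesquita et al.~\cite{Mesquita}, obtained one by serving the sensor that has waited longest, once its waiting time passes a threshold. Liu et al.~\cite{LiuMarkov,LiuSemi} found necessary and sufficient conditions for Markov and semi-Markov channels. For control, Huang et al.~\cite{Huang} treated a single plant whose uplink and downlink cannot be active together. The proofs in~\cite{LiuMarkov,LiuSemi,Huang} cut time into random cycles, use ergodicity to express the average cost through the cost of a cycle, and then estimate that cost.

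Pang et al.~\cite[Theorem~1]{Pang} established a stabilizability condition for $N$ plants whose uplinks and downlinks share $M$ frequencies. Their proof bounds the average cost of a persistent policy, which delivers a sensor packet, delivers a control packet, and then pauses while the buffered commands are applied. The details are deferred to~\cite[Appendix~A]{LiuLong}.\footnote{Our account of that proof rests on the outline in~\cite{Pang}; we have not examined the appendix itself. We know of no other proof of the theorem.} The model is harder than remote estimation because the state covariance depends on the timing of several past receptions on both links, through correlated noise terms~\cite[Proposition~1]{Pang}.

In this paper, we prove the theorem without cycles, ergodicity or covariance formulas. The contributions are as follows:
\begin{itemize}
\item We reduce the stability of a plant, under any acknowledgment-based policy, to a tail bound on one integer, its end-to-end age. For the policy that serves the oldest link on each frequency, a union bound gives this tail. This proves sufficiency, with second moments that are bounded at all times rather than only on average.
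\item We prove necessity in the absence of spatial diversity by a one-step inequality. It includes the boundary case and applies to every causal scheduler.
\item In a separate section, which the proof does not need, we find the exact stabilizability condition under spatial diversity for acknowledgment-based policies.
\end{itemize}

Several ingredients are known. Writing a closed loop as a stable system driven by the error of a model-based predictor is standard~\cite{Montestruque}. That an estimate relayed over erasure links is governed by the age of the newest information to arrive goes back at least to Gupta et al.~\cite{Gupta}, and an age of this kind appears for one-step controllable plants in~\cite{Huang}. Our policy for the main theorem keeps the grouping and persistence of~\cite{Pang} and uses the oldest-first rule found in~\cite{Leong}. Our part is to apply the relay viewpoint to the command buffer, and to replace cycle analysis by the counting argument and the one-step inequality.

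Notations: $|\cdot|$ is the Euclidean norm, $\|\A\|$ is the induced norm, and $\rho(\A)$ is the spectral radius. For a random vector, $\|\x\|_{L^2}\triangleq(\E|\x|^2)^{1/2}$. The conjugate transpose of $\bc$ is $\bc^*$, and $\mathbf{1}\{\cdot\}$ is an indicator.

\section{Distributed WNCS Model}\label{sec:model}
We recall the model of~\cite{Pang}. The plant index $i\in\{1,\dots,N\}$ is dropped whenever a single plant is discussed.

\subsection{Plants and Smart Sensors}
In slots $k=0,1,\dots$, each plant obeys
\begin{equation}\label{eq:plant}
\x_{k+1}=\A\x_k+\B\bu_k+\w_k,\qquad \mathbf{y}_k=\mathbf{C}\x_k+\mathbf{v}_k,
\end{equation}
where $\w_k$ and $\mathbf{v}_k$ are i.i.d.\ zero-mean Gaussian noises and $\w_k$ has covariance $\mathbf{Q}^w$. The pair $(\A,\mathbf{C})$ is observable and $(\A,\mathbf{Q}^w)$ is controllable.

The sensor computes an estimate $\x^s_k$ with a Kalman filter that knows the applied inputs and is in steady state with gain $\hat{\mathbf{K}}$. Its error $\e^s_k\triangleq\x_k-\x^s_k$ satisfies
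\[
\e^s_{k+1}=(\mathbf{I}-\hat{\mathbf{K}}\mathbf{C})(\A\e^s_k+\w_k)-\hat{\mathbf{K}}\mathbf{v}_{k+1}.
\]
Thus $\e^s_k$ is unaffected by the transmissions, and $\sup_k\|\e^s_k\|_{L^2}<\infty$.

\subsection{Remote Estimation and Control}
Let $\beta_k$ and $\gamma_k$ equal $1$ if a packet is delivered in slot $k$ on the uplink and the downlink, respectively, and $0$ otherwise. The controller's estimate is
\begin{equation}\label{eq:RE}
\hat{\x}_{k+1}=\begin{cases}\A\x^s_k+\B\bu_k,&\beta_k=1,\\ \A\hat{\x}_k+\B\bu_k,&\beta_k=0.\end{cases}
\end{equation}
The control gain $\K$ is deadbeat: $\bPhi\triangleq\A+\B\K$ satisfies $\bPhi^v=\mathbf{0}$ for some integer $v\ge1$. A downlink packet holds the commands $\K\bPhi^j\hat{\x}_k$, $0\le j<v$. The actuator applies them in turn until a new packet arrives, and applies zero if it runs out. Equivalently,
\begin{equation}\label{eq:u}
\bu_k=\K\z_k,\qquad
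\z_k\triangleq\begin{cases}\hat{\x}_k,&\gamma_k=1,\\ \bPhi\z_{k-1},&\gamma_k=0.\end{cases}
\end{equation}
In the notation of~\cite{Pang}, $\z_k=\bPhi^{\eta_k-1}\hat{\x}_{k+1-\eta_k}$. An initially empty buffer corresponds to $\z_{-1}=\mathbf{0}$.

\subsection{Communication Scheduler}
In each slot, the scheduler assigns distinct links to some or all of the $M$ frequencies, at most one link to each. On frequency $m$, the uplink and the downlink of plant $i$ lose their packets with probabilities $\bar\xi^s_{m,i}$ and $\bar\xi^c_{m,i}$. Deliveries are acknowledged.

As usual, the initial data, disturbances, measurement noises and channel dropouts are mutually independent, and the last three are independent across slots. Let $\mathcal{H}_k$ denote the history up to and including the scheduling decision of slot $k$. It determines $\x_k$, $\hat{\x}_k$ and $\z_{k-1}$. The disturbance $\w_k$ and the dropouts of slot $k$ are independent of each other and of $\mathcal{H}_k$.

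The \emph{age of information (AoI)} of a link is $1$ in the slot after a delivery on that link, and otherwise grows by one per slot. The initial ages are arbitrary fixed positive integers. These ages are coordinates of the scheduler's state in~\cite{Pang}. We use three nested classes of policies.
\begin{itemize}
\item A \emph{causal} policy may use the entire past, the current plant states and independent randomization.
\item An \emph{acknowledgment-based} policy uses only the time, the past acknowledgments and independent randomization. The record of all deliveries is then independent of the noises and the initial data.
\item An \emph{AoI policy} is a fixed function of the $2N$ current ages. It is stationary and deterministic in the sense of~\cite{Pang}.
\end{itemize}

\section{Stability Condition}\label{sec:main}
\begin{assum}\label{ass:init}
For each plant, $\x_0$, $\hat{\x}_0$ and $\z_{-1}$ have finite second moments.
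\end{assum}
This is Assumption~1 of~\cite{Pang}, with the initialization of the estimator and the buffer made explicit.

\begin{defn}[Mean-Square Stability]
We call the WNCS mean-square stable if
\begin{equation}\label{eq:stab}
\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\E|\x_{i,k}|^2<\infty,\qquad i=1,\dots,N.
\end{equation}
\end{defn}

Let $\bar{\mathcal{F}}\triangleq\{i:\rho(\A_i)\ge1\}$. For a partition $(\mathcal{F}_1,\dots,\mathcal{F}_M)$ of $\bar{\mathcal{F}}$, with empty parts allowed, put
\[
\rho^{\max}_m\triangleq\max_{i\in\mathcal{F}_m}\rho^2(\A_i),\qquad
\bar\xi^{\max}_m\triangleq\max_{i\in\mathcal{F}_m}\max\{\bar\xi^s_{m,i},\bar\xi^c_{m,i}\},
\]
and define
\[
\kappa\triangleq\min_{(\mathcal{F}_1,\dots,\mathcal{F}_M)}\ \max_{m:\,\mathcal{F}_m\ne\emptyset}\rho^{\max}_m\bar\xi^{\max}_m .
\]
An empty maximum is $0$. The following theorem contains~\cite[Theorem~1]{Pang}.

\begin{thm}[Stabilizability]\label{thm:main}
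Consider the WNCS of Section~\ref{sec:model} under Assumption~\ref{ass:init}.

(a) If $\kappa<1$, then some AoI policy achieves $\sup_k\E|\x_{i,k}|^2<\infty$ for all $i$, and hence~\eqref{eq:stab}.

(b) Suppose that there is no spatial diversity, i.e., $\bar\xi^s_{m,i}=\bar\xi^c_{m,i}=\bar\xi_m$ for all $m$ and $i$. If $\kappa\ge1$, then no causal policy achieves~\eqref{eq:stab}. In this case, $\kappa<1$ is therefore necessary and sufficient.
\end{thm}

\subsection{Reduction to the End-to-End Age}
A \emph{refresh} of a plant is a pair of slots $0\le j<l$ with $\beta_j=\gamma_l=1$. The \emph{end-to-end age} $\Delta_k$ is the smallest value of $k-j$ over all refreshes $(j,l)$ with $l\le k$, and $\Delta_k\triangleq k$ if there is none. Hence, $\Delta_k\ge t$ implies that $t\le k$ and that the window
\[
W_{k,t}\triangleq\{k-t+1,\dots,k\}
\]
contains no refresh.

\begin{lem}\label{lem:age}
Fix a plant and an acknowledgment-based policy. Suppose that there are $C,q>0$ with $q\rho^2(\A)<1$ and $\Prob[\Delta_k\ge t]\le Cq^t$ for all $k,t\ge0$. Then $\sup_k\E|\x_k|^2<\infty$.
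\end{lem}

\begin{proof}
Since $\bPhi\z_k=\A\z_k+\B\bu_k$, the vector $\z_k$ in~\eqref{eq:u} is itself a remote estimate of $\x_k$, fed by the controller. Put $\e_k\triangleq\x_k-\hat{\x}_k$ and $\bd_k\triangleq\x_k-\z_k$. By \eqref{eq:plant}--\eqref{eq:u},
\begin{align*}
\e_{k+1}&=\begin{cases}\A\e^s_k+\w_k,&\beta_k=1,\\ \A\e_k+\w_k,&\beta_k=0,\end{cases}\\
\bd_{k+1}&=\begin{cases}\e_{k+1},&\gamma_{k+1}=1,\\ \A\bd_k+\w_k,&\gamma_{k+1}=0.\end{cases}
\end{align*}
Follow $\bd$ back to the last downlink delivery, and then follow $\e$ back to the last uplink delivery before it. This gives
\begin{equation}\label{eq:d}
\bd_k=\A^{\Delta_k}\mathbf{r}+\sum_{t=0}^{\Delta_k-1}\A^t\w_{k-1-t}.
\end{equation}
Here $\mathbf{r}=\e^s_{k-\Delta_k}$ if a refresh has occurred. Otherwise we reach slot $0$, and $\mathbf{r}$ is $\e_0$ or $\x_0-\bPhi\z_{-1}$.

Let $g_0\triangleq|\e^s_0|+|\e_0|+|\x_0-\bPhi\z_{-1}|$ and $g_j\triangleq|\e^s_j|+|\w_{j-1}|$ for $j\ge1$. Then~\eqref{eq:d} implies
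\[
|\bd_k|\le\sum_{t=0}^k\|\A^t\|\,\mathbf{1}\{\Delta_k\ge t\}\,g_{k-t}.
\]
Each $g_j$ is independent of $\Delta_k$, and $G\triangleq\sup_j\|g_j\|_{L^2}$ is finite. By the triangle inequality in $L^2$,
\[
\|\bd_k\|_{L^2}\le G\sqrt{C}\sum_{t=0}^\infty\|\A^t\|\,q^{t/2}.
\]
The series converges because $\|\A^t\|^{1/t}\to\rho(\A)$. Finally,
\[
\x_{k+1}=\bPhi\x_k+(\w_k-\B\K\bd_k).
\]
The term in parentheses is bounded in $L^2$ and $\bPhi^v=\mathbf{0}$, so $\x_k$ is bounded in $L^2$.
\end{proof}

\subsection{Proof of Sufficiency}
\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take a partition attaining $\kappa$. On frequency $m$, always schedule the oldest of the uplinks and downlinks of the plants in $\mathcal{F}_m$, breaking ties in a fixed order. This is an AoI policy. Plants with $\rho(\A)<1$ satisfy Lemma~\ref{lem:age} with $C=q=1$, so fix a plant in some $\mathcal{F}_m$ and let $p\triangleq\bar\xi^{\max}_m$.

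List the links of frequency $m$ by decreasing age, with the same tie rule. A loss leaves the list unchanged, and a delivery moves its first link to the end. The deliveries therefore visit these links, of which there are at most $2N$, in cyclic order. Among any $n\triangleq4N$ consecutive deliveries, the first $2N$ include our plant's uplink and the last $2N$ include its downlink, which makes a refresh.

Consequently, if $\Delta_k\ge t>n$, then some $t-n$ slots of $W_{k,t}$ are all losses on frequency $m$. Given $\mathcal{H}_j$, slot $j$ is a loss with probability at most $p$. By successive conditioning, any fixed $t-n$ slots are all losses with probability at most $p^{t-n}$. The union bound gives
\begin{equation}\label{eq:count}
\Prob[\Delta_k\ge t]\le\binom{t}{n}p^{t-n}.
\end{equation}
Since $p\rho^2(\A)\le\kappa<1$, we can choose $q>p$ with $q\rho^2(\A)<1$. As $\binom{t}{n}\le t^n$, there is a constant $C$ with $\Prob[\Delta_k\ge t]\le Cq^t$ for all $k$ and $t$. Lemma~\ref{lem:age} completes the proof.
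\end{proof}

\subsection{Proof of Necessity}
\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $p\triangleq\min_m\bar\xi_m$. Placing all unstable plants on the best frequency shows that $\kappa\le p\max_i\rho^2(\A_i)$. Hence some plant satisfies, under any causal policy,
\begin{equation}\label{eq:bad}
p\rho^2(\A)\ge1,\qquad \Prob[\gamma_k=0\mid\mathcal{H}_k]\ge p\quad\text{for all }k.
\end{equation}
Choose a complex unit vector $\bc$ with $\bc^*\A=\lambda\bc^*$ and $|\lambda|=\rho(\A)$. Then $\sigma^2\triangleq\bc^*\mathbf{Q}^w\bc>0$. Otherwise $\bc^*\A^j\mathbf{Q}^w=\lambda^j\bc^*\mathbf{Q}^w=\mathbf{0}$ for all $j$, contrary to controllability.

We track the energy of this mode while the buffer is empty:
\[
b_k\triangleq\E\big[|\bc^*\x_k|^2\,\mathbf{1}\{\z_k=\mathbf{0}\}\big]\le\E|\x_k|^2 .
\]
We may assume that $b_k<\infty$ for all $k\ge1$, since otherwise~\eqref{eq:stab} already fails. If $\z_k=\mathbf{0}$, then $\bu_k=\mathbf{0}$, and $\gamma_{k+1}=0$ implies $\z_{k+1}=\mathbf{0}$. Conditioning on $\mathcal{H}_{k+1}$ therefore gives
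\begin{align*}
b_{k+1}&\ge p\,\E\big[|\lambda\bc^*\x_k+\bc^*\w_k|^2\,\mathbf{1}\{\z_k=\mathbf{0}\}\big]\\
&=p\rho^2(\A)\,b_k+p\sigma^2\,\Prob[\z_k=\mathbf{0}],
\end{align*}
because $\w_k$ has zero mean and is independent of $(\x_k,\z_k)$. Any $v$ consecutive slots without a downlink delivery set $\z$ to zero, so $\Prob[\z_k=\mathbf{0}]\ge p^v$ for $k\ge v$. Thus $b_{k+1}\ge b_k+\sigma^2p^{v+1}$ for $k\ge v$. It follows that $\E|\x_k|^2$ grows at least linearly, and~\eqref{eq:stab} fails.
\end{proof}

\begin{rem}
The triangle inequality makes it unnecessary to compute any correlation between disturbances and estimation errors. The bound~\eqref{eq:count} holds at each fixed time and for all initial ages, so no limit theorem is needed. The policy never pauses for the buffer to empty, because~\eqref{eq:d} holds however the control packets overwrite one another.
\end{rem}

\section{Exact Condition under Spatial Diversity}
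The proof of Theorem~\ref{thm:main} is complete. We now use its tools to close the gap between parts (a) and (b). Give each link its best frequency, and define
\[
p_i\triangleq\max\Big\{\min_m\bar\xi^s_{m,i},\ \min_m\bar\xi^c_{m,i}\Big\},\qquad
\kappa^\star\triangleq\max_{i\in\bar{\mathcal{F}}}p_i\rho^2(\A_i).
\]
Clearly $\kappa^\star\le\kappa$. For remote estimation, the analogue of $\kappa^\star<1$ appears as a necessary condition in~\cite[Assumption~1]{Wu}. The policy below combines an age threshold, as in~\cite{Leong,Mesquita}, with priority for the more unstable plants.

\begin{thm}[Exact Condition]\label{thm:exact}
Consider the WNCS of Section~\ref{sec:model} under Assumption~\ref{ass:init}.

(a) If $\kappa^\star<1$, then some AoI policy that transmits at most one packet per slot achieves $\sup_k\E|\x_{i,k}|^2<\infty$ for all $i$.

(b) If $\kappa^\star\ge1$, then no acknowledgment-based policy achieves~\eqref{eq:stab}.
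\end{thm}

\begin{proof}
(a) Number the plants so that $\rho(\A_1)\ge\dots\ge\rho(\A_N)$. For each $i\in\bar{\mathcal{F}}$, put $\bar p_i\triangleq\kappa^\star/\rho^2(\A_i)<1$ and choose $q_i>\bar p_i$ with $q_i\rho^2(\A_i)<1$. Take $\epsilon\in(0,1)$ so small that
\begin{equation}\label{eq:eps}
(1+\epsilon)\,\epsilon^{-\epsilon}\,\bar p_i^{\,1-\epsilon}\le q_i\qquad\text{for all }i\in\bar{\mathcal{F}},
\end{equation}
and take an integer $L>2N/\epsilon$. Call a link of an unstable plant \emph{overdue} if its age exceeds $L$. In each slot, schedule the overdue link with the smallest plant index (the uplink if both are overdue) on its best frequency. If no link is overdue, stay idle.

Stable plants are again covered by Lemma~\ref{lem:age}, so fix $i\in\bar{\mathcal{F}}$. Call a slot a \emph{loss} if a link of some plant $i'\le i$ is scheduled in it and drops its packet. Since $p_{i'}\le\kappa^\star/\rho^2(\A_{i'})\le\bar p_i$, slot $j$ is a loss with probability at most $\bar p_i$ given $\mathcal{H}_j$.

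Suppose that $\Delta_k\ge t$ for plant $i$. Cut $W_{k,t}$ just after the first uplink delivery of plant $i$ in it; if there is none, the second part is empty. The second part has no downlink delivery of plant $i$, since that would make a refresh. The uplink is therefore overdue throughout the first part, and the downlink throughout the second, except possibly in the first $L$ slots of each. So a link of some plant $i'\le i$ is scheduled in all but at most $2L$ slots of $W_{k,t}$.

Deliveries on any one link are more than $L$ slots apart, so $W_{k,t}$ contains at most $2N(t/L+1)$ deliveries. Hence at most $2L+2N(t/L+1)$ of its slots are not losses. This number is at most $n\triangleq\lfloor\epsilon t\rfloor$ once $t$ exceeds a constant that does not depend on $k$. The union bound~\eqref{eq:count} then holds with this $n$ and with $p=\bar p_i$. Using $\binom{t}{n}\epsilon^n\le(1+\epsilon)^t$ and~\eqref{eq:eps}, we get
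\[
\Prob[\Delta_k\ge t]\le(1+\epsilon)^t\epsilon^{-\epsilon t}\,\bar p_i^{\,(1-\epsilon)t}\le q_i^t .
\]
The remaining values of $t$ are absorbed into a constant $C$, and Lemma~\ref{lem:age} applies.

(b) Some link of some plant has a smallest dropout probability $p$ with $p\rho^2(\A)\ge1$. If it is a downlink, then~\eqref{eq:bad} holds and the proof of Theorem~\ref{thm:main}(b) applies.

Suppose that it is an uplink, and take $\bc$ and $\sigma^2$ as before. Conditioned on the record of all deliveries, $\x_k$ is a linear function of the initial data and the noises, whose joint law is unchanged. Each $\w_j$ has zero mean and is independent of the other variables. The conditional second moment of $\bc^*\x_k$ is therefore at least the sum of the variances contributed by $\w_0,\dots,\w_{k-1}$.

Fix $j<k$. With probability at least $p^{k-1-j}$, we have $\beta_l=0$ for all $j<l<k$. On that event, \eqref{eq:RE} and~\eqref{eq:u} show that $\bu_0,\dots,\bu_{k-1}$ do not involve $\w_j$, so $\w_j$ enters $\x_k$ with coefficient $\A^{k-1-j}$. Summing over $j$,
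\[
\E|\x_k|^2\ge\sigma^2\sum_{j=0}^{k-1}\big(p\rho^2(\A)\big)^{k-1-j}\ge k\sigma^2,
\]
and~\eqref{eq:stab} fails.
\end{proof}

\begin{exmp}
Let $N=2$ and $M=1$, with $\rho^2(\A_1)=4$ and $\rho^2(\A_2)=1.5$. Suppose that both links of plant $1$ drop packets with probability $0.1$, and both links of plant $2$ with probability $0.5$. Then $\kappa=2$, so Theorem~\ref{thm:main} gives no conclusion. However, $\kappa^\star=0.75$, and an AoI policy stabilizes both plants.
\end{exmp}

\section{Conclusions}
We have given a short proof of the stabilizability theorem of~\cite{Pang}. Sufficiency rests on the error identity~\eqref{eq:d} and the union bound~\eqref{eq:count}, and necessity on a one-step inequality for an unstable mode. For i.i.d.\ dropouts and acknowledgment-based scheduling, the same tools show that $\kappa^\star<1$ is the exact condition under spatial diversity. We have not treated fading channels with memory, nor whether the uplink part of this condition remains necessary for schedulers that observe the plant states.

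\end{document}
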